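# Beyond Strict Complementarity: Exact Codimensions for the Failure of Quadratic Growth and Linear Convergence in Strictly Feasible SDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao, Ding and Zheng used strict complementarity to prove quadratic growth for semidefinite programs (SDPs) and linear convergence of the augmented Lagrangian method (ALM). We determine how rarely these conclusions fail. Consider SDPs of order $n$ with $m$ independent constraints that satisfy both Slater conditions, and let $N=n(n+1)/2$. For $2\le m\le N-4$, primal quadratic growth fails on a set of data of codimension exactly $2+\Delta(m)$. Here $\Delta(m)$ is the distance from $m+1$ to the nearest of the triangular numbers $3,6,\dots,n(n-1)/2$. The dual statement follows on replacing $m$ by $N-m$.

Outside the dual exceptional set, the primal and dual ALM iterates approach their solution sets linearly. On a subset of the same codimension, the multipliers of the exact ALM with bounded penalties converge at rate $\Theta(k^{-1/2})$ from an open set of starting points. The primal formula also holds for the Max-Cut relaxation on $n\ge5$ vertices, where only the edge weights vary. There strict complementarity already fails in codimension one.

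## 1 Introduction

This paper concerns the pair of semidefinite programs

$$p^\star=\min\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\succeq0\},\tag{P}$$

$$d^\star=\max\{\langle b,y\rangle:\ \mathcal A^*(y)+Z=C,\ Z\succeq0\},\tag{D}$$

with $\mathcal A:\mathbb S^n\to\mathbb R^m$ linear and $n\ge3$. We call an instance $(\mathcal A,b,C)$ *regular* if $\mathcal A$ is surjective and both problems are strictly feasible.

Liao, Ding and Zheng [1] showed that strict complementarity gives quadratic growth of (P) and (D) on compact sets. For bounded solution sets, they deduced that the primal and dual iterates of the inexact ALM both converge linearly. Since strict complementarity is generic [2], they argue that this is the behavior to expect.

Genericity leaves a large gap. For most sizes $(n,m)$, strict complementarity fails on a hypersurface, so a problem with one tuning parameter can run into it. Does linear convergence fail there too? If not, how many parameters does it take?

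**Our contributions.** The answer depends on the arithmetic of $m$. Put

$$t(q)=\frac{q(q+1)}2,\qquad N=t(n),\qquad \Delta(m)=\min_{2\le q\le n-1}|m+1-t(q)|.$$

While $m<t(n-1)$, the number $\Delta(m)$ oscillates between $0$ and about $\sqrt{m/2}$. All statements below concern regular instances.

Concerning the structure of the problem:

(a) For $2\le m\le N-4$, primal quadratic growth fails in codimension exactly $2+\Delta(m)$. Its constant fails to be locally uniform in codimension exactly $\min\{1+\Delta(m),N-m\}$ (Theorem 1).

(b) For the Max-Cut relaxation with $n\ge5$, these two codimensions are $2+\Delta(n)$ and $1+\Delta(n)$, even among positive edge weights (Theorem 2).

Concerning the algorithm:

(a) Linear convergence of both ALM sequences extends to all instances outside the dual exceptional set (Theorem 3(a)).

(b) For $4\le m\le N-2$, that set has codimension $2+\Delta(N-m)$, and no set of larger codimension can replace it. We construct a family of this codimension on which both sequences converge sublinearly, with exact subproblem solutions and bounded penalties (Theorem 3(b)).

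**Related works.**

**Growth and genericity.** Strict complementarity and nondegeneracy hold generically [2], and so does quadratic growth in semialgebraic optimization [3]. These results give codimension at least one. Sturm [4] proved Hölder error bounds in terms of the singularity degree and gave examples attaining them. Pataki [5] recently parametrized all SDPs without strict complementarity, and de Carli Silva and Tunçel [6] studied its failure for Max-Cut. Ding [7] showed that, under a constraint qualification, quadratic growth of the overparameterized Burer–Monteiro formulation is equivalent to strict complementarity. Bellon et al. [8] classify the solution trajectories of one-parameter SDPs.

To our knowledge, the codimension of the failure of quadratic growth has not been determined before. Our method of counting complementary pairs comes from [2, 9], and our description of faces of the Max-Cut feasible set by rank-one matrices is standard [10].

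**ALM and the proximal point method.** Rockafellar [11] identified the ALM multipliers with proximal point iterates. Nondegeneracy can replace strict complementarity in proofs of linear convergence [12], and Lemma 1(a) below is a version of that fact. Cui, Sun and Toh [13] bounded the KKT residuals under quadratic growth alone. Upper bounds on proximal rates under Hölder conditions appear in [14]. Our sharpness result also needs a lower bound along actual trajectories.

**Paper outline.** Section 2 fixes definitions. Section 3 computes the codimensions, and Section 4 applies them to the ALM. Section 5 gives an explicit Max-Cut instance, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Strict complementarity and growth constants

Matrix norms are Frobenius norms, and $w=(y,Z)$. Regular instances form an open set. Each has $p^\star=d^\star$ and nonempty compact solution sets $\Omega_P,\Omega_D$. *Strict complementarity* means that some optimal pair has $\operatorname{rank}X+\operatorname{rank}Z=n$.

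Define the gaps $g_P(X)=\langle C,X\rangle-p^\star$ and $g_D(w)=d^\star-\langle b,y\rangle$ at feasible points, and set them to $+\infty$ elsewhere. For feasible $X$ and any optimal $Z^\star$, we have $g_P(X)=\langle Z^\star,X\rangle$. The primal growth constant is

$$\kappa_P=\inf\left\{\frac{g_P(X)}{\operatorname{dist}^2(X,\Omega_P)}:\ 0<g_P(X)\le1\right\},$$

with $\inf\emptyset=\infty$. The constant $\kappa_D$ is defined in the same way.

The condition $\kappa_P>0$ is equivalent to quadratic growth on every bounded set. It is also equivalent to the error bound [1, (7b)], which allows infeasible points. Indeed, Slater's condition places each $X$ in a bounded set within $O(\|\mathcal A(X)-b\|+\operatorname{dist}(X,\mathbb S^n_+))$ of a feasible point.

**Definition 1 (Exceptional sets).** Among regular instances:

- $\mathcal N$ is the set where strict complementarity fails.
- $\mathcal B_P$ is the set where $\kappa_P=0$.
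- $\mathcal U_P$ is the set of instances that have no neighborhood on which $\kappa_P$ is bounded away from zero.

The sets $\mathcal B_D$ and $\mathcal U_D$ are defined using $\kappa_D$.

Clearly $\mathcal B_P\subseteq\mathcal U_P$. Theorems 1 and 2 of [1] give

$$\mathcal B_P\cup\mathcal B_D\subseteq\mathcal N.\tag{1}$$

### 2.2 Dimension and duality

All these sets are semialgebraic, and dimension means semialgebraic dimension [15]. We use two standard facts. First, if every nonempty fiber of a semialgebraic map has dimension at least (at most) $j$, then the dimension of its image is at most (at least) that of its domain minus $j$. Second, the relative boundary of a convex semialgebraic set has smaller dimension than the set.

An instance determines the affine spaces $\{X:\mathcal A(X)=b\}$ and $C+\operatorname{range}\mathcal A^*$, whose directions are orthogonal complements. For surjective $\mathcal A$, the map from instances to such pairs is a semialgebraic fiber bundle. The gaps depend only on the pair. On the dual affine space, distances in $w$ and in $Z$ are equivalent, locally uniformly in $\mathcal A$. Swapping the two spaces therefore turns dual statements for $m$ constraints into primal statements for $N-m$ constraints, and it preserves codimensions.

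### 2.3 Proximal point methods

For a proper closed convex function $f$, let $x_{k+1}$ minimize $f(x)+\|x-x_k\|^2/(2\sigma_k)$. As in [1], we always assume $0<\sigma_0\le\sigma_k\uparrow\sigma_\infty<\infty$. The values $f(x_k)$ are nonincreasing, and $(x_k-x_{k+1})/\sigma_k\in\partial f(x_{k+1})$. Hence, for every $u$,

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-2\sigma_k\big(f(x_{k+1})-f(u)\big).\tag{2}$$

Our examples have the following shape.

**Definition 2 (Quartic valley).** A closed convex function $f\ge0$ with $f(0)=0$ has a *quartic valley* along a subspace $T\ne\{0\}$ if, for some $L>0$:

- **(V1)** $\operatorname{dist}^2(x,T)+\|x\|^4\le Lf(x)$ for all small $x$.
- **(V2)** For every small $h\in T$, some $u$ satisfies $\|u-h\|\le L\|h\|^2$ and $f(u)\le L\|h\|^4$.

## 3 Failure of Quadratic Growth in SDPs

### 3.1 Exact codimensions

**Theorem 1 (General SDPs).** Measure codimension in the space of all data $(\mathcal A,b,C)$.

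(a) If $2\le m\le N-4$, then
$$\operatorname{codim}\mathcal B_P=2+\Delta(m),\qquad \operatorname{codim}\mathcal U_P=\min\{1+\Delta(m),\,N-m\}.$$

(b) If $4\le m\le N-2$, then
$$\operatorname{codim}\mathcal B_D=2+\Delta(N-m),\qquad \operatorname{codim}\mathcal U_D=\min\{1+\Delta(N-m),\,m\}.$$

(c) If $n\ge5$ and $3\le m\le N-3$, then $\operatorname{codim}\mathcal N=1$.

The Max-Cut relaxation has $\mathcal A=\operatorname{diag}$ and $b=\mathbf 1$, and the off-diagonal entries of $C$ are the edge weights. These constraints are far from generic, so Theorem 1 says nothing about them. The same formula nevertheless holds.

**Theorem 2 (Max-Cut).** Let $n\ge5$, $\mathcal A=\operatorname{diag}$ and $b=\mathbf1$, and let only $C$ vary. In $\mathbb S^n$,

$$\operatorname{codim}\mathcal N=1,\qquad \operatorname{codim}\mathcal U_P=1+\Delta(n),\qquad \operatorname{codim}\mathcal B_P=2+\Delta(n),$$

while $\mathcal U_D=\mathcal B_D=\emptyset$. The codimensions are unchanged if all edge weights are required to be positive.

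*Remark 1 (Comparison).* Failure of strict complementarity is equivalent to the optimal system having singularity degree at least two [7, Proposition 4.2]. Thus neither [1] nor Sturm's bound [4] gives primal quadratic growth anywhere on $\mathcal N$. By Theorem 2, for example, it holds on all of this hypersurface except a subset of relative codimension $1+\Delta(n)$.

*Remark 2 (Parametric families).* Suppose a semialgebraic family of data has dimension less than $\operatorname{codim}\mathcal B_P$. Then almost every translate of it avoids $\mathcal B_P$, because the offending translations form a set of less than full dimension. For Max-Cut on $800$ vertices, $\Delta(800)=820-801=19$. So in a generic $20$-parameter family of weights, every member has quadratic growth. For $n=20$, the size used in the experiments of [1], the codimension is only $2$, because $21$ is triangular.

### 3.2 Proofs of Theorems 1 and 2

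We treat both theorems together. Let $\mathbb A$ be either the space of all linear maps $\mathbb S^n\to\mathbb R^m$, or the singleton $\{\operatorname{diag}\}$ with $m=n$. In both cases we let $b$ and $C$ vary. The data space has dimension $a+m+N$, where $a=\dim\mathbb A$.

Freeing $b$ does not affect Theorem 2. The instance $(\operatorname{diag},b,C)$ is regular exactly when $b>0$. With $D=\operatorname{Diag}(\sqrt b)$, the substitution $X=DX'D$ turns it into $(\operatorname{diag},\mathbf1,DCD)$ and changes the growth constants by locally bounded factors. In the coordinates $(b,DCD)$, each exceptional set is therefore the product of the positive orthant with its Max-Cut counterpart.

**Lemma 1 (Flat directions).** Consider a regular instance.

(a) If it lies in $\mathcal U_P$, there are a dual optimal $Z$ and a symmetric $H\ne0$ with $\mathcal A(H)=0$ and $ZH=0$.

(b) If $\Omega_P$ is not a singleton, the instance lies in $\mathcal U_P$.

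Part (a) explains the triangular numbers. Let $q=\dim\ker Z$. If $t(q)$ is much larger than $m$, a dual solution with so large a kernel is rare. If $t(q)$ is much smaller than $m$, the direction $H$ is rare. Counting both effects gives the following bounds.

**Proposition 1 (Lower bounds).** For both choices of $\mathbb A$,

$$\operatorname{codim}\mathcal N\ge1,\qquad \operatorname{codim}\mathcal U_P\ge\min\{1+\Delta(m),N-m\},\qquad \operatorname{codim}\mathcal B_P\ge2+\Delta(m).$$

To attain these bounds, fix $2\le q\le n-1$ and put $r=q-1$. For $P\in\mathbb R^{n\times q}$ of rank $q$, let $P_1$ consist of its first $r$ columns. Define $\mathcal A_P(K)=\mathcal A(PKP^{\mathsf T})$ for $K\in\mathbb S^q$, and let $e$ be the last unit vector of $\mathbb R^q$.

**Definition 3.** The pair $(\mathcal A,P)$ is *admissible* if:

- **(C1)** Every nonzero $K\in\ker\mathcal A_P$ has $e^{\mathsf T}Ke=0$ and $Ke\ne0$.
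- **(C2)** $\mathcal A^*(z)P_1=0$ only for $z=0$.

It is *flat* if, in addition, $\ker\mathcal A_P\ne\{0\}$. The pair *generates* the instances

$$b=\mathcal A(\bar X),\qquad C=\bar Z+\mathcal A^*(\bar y),$$

where $\bar X=P_1SP_1^{\mathsf T}$ with $S\succ0$, the matrix $\bar Z\succeq0$ has kernel $\operatorname{range}P$, and $\bar y\in\mathbb R^m$.

Condition (C2) is the primal nondegeneracy condition of [2].

**Lemma 2 (Generated instances).** An instance generated by an admissible pair is regular, has the unique solutions $\bar X$ and $(\bar y,\bar Z)$, and lies in $\mathcal N$. If the pair is flat, then $g_P(\bar X+\cdot)$ has a quartic valley, and so the instance lies in $\mathcal B_P$.

**Lemma 3 (Counting).** A semialgebraic set of admissible pairs of codimension $\varepsilon$ in $\mathbb A\times\mathbb R^{n\times q}$ generates a set of instances of codimension at most $\varepsilon+1$. If the pairs are flat and $\dim\ker\mathcal A_P$ is constant, then also $\operatorname{codim}\mathcal U_P\le\varepsilon$.

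**Proposition 2 (Constructions).**

(a) In the settings of Theorem 1(a) and Theorem 2, for some $q$ there is a semialgebraic set of flat pairs of codimension $1+\Delta(m)$ on which $\dim\ker\mathcal A_P$ is constant.

(b) In the settings of Theorem 1(c) and Theorem 2, for some $q$ there is a nonempty open set of admissible pairs.

These statements are proved in Appendices A–C.

*Proof of Theorems 1 and 2.* Proposition 2, with Lemmas 2 and 3, gives

$$\operatorname{codim}\mathcal B_P\le2+\Delta(m),\qquad \operatorname{codim}\mathcal U_P\le1+\Delta(m),\qquad \operatorname{codim}\mathcal N\le1$$

in the stated ranges.

For general data, a nonempty open set of $(\mathcal A,b)$ has $\mathcal A$ surjective, (P) strictly feasible, and a positive definite matrix in $\operatorname{range}\mathcal A^*$. Taking $C\in\operatorname{range}\mathcal A^*$ gives regular instances in which every primal feasible point is optimal. By Lemma 1(b), $\operatorname{codim}\mathcal U_P\le N-m$. For Max-Cut, $N-n\ge1+\Delta(n)$, so this term plays no role.

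These upper bounds match Proposition 1. Theorem 1(b) follows by Section 2.2.

For Max-Cut, membership in $\mathcal U_D$ would give, by the dual form of Lemma 1(a), a feasible $X$ and $z\neq0$ with $X\operatorname{Diag}(z)=0$. This contradicts $X_{ii}=1$. Positive weights are treated in Appendix C.3. ∎

## 4 Augmented Lagrangian Methods (ALMs) for SDPs

### 4.1 Two inexact methods

We use the two methods of [1]. Let $\Pi$ be the projection onto $\mathbb S^n_+$. The method **ALM-P** is applied to (P) and has multipliers $x_k=w_k$:

$$X_{k+1}\approx\arg\min_X\ \langle C,X\rangle+\frac{\|y_k+\sigma_k(b-\mathcal A(X))\|^2+\|\Pi(Z_k-\sigma_kX)\|^2}{2\sigma_k},$$

$$y_{k+1}=y_k+\sigma_k(b-\mathcal A(X_{k+1})),\qquad Z_{k+1}=\Pi(Z_k-\sigma_kX_{k+1}).$$

The method **ALM-D** is applied to (D) and has multipliers $x_k=X_k$:

$$y_{k+1}\approx\arg\min_y\ -\langle b,y\rangle+\frac{\|\Pi(X_k-\sigma_k(C-\mathcal A^*(y)))\|^2}{2\sigma_k},$$

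$$X_{k+1}=\Pi\big(X_k-\sigma_k(C-\mathcal A^*(y_{k+1}))\big).$$

Each subproblem is solved to objective accuracy $\min\{\epsilon_k^2,\delta_k^2\|x_{k+1}-x_k\|^2\}/(2\sigma_k)$, where $\epsilon_k$ and $\delta_k$ are summable. On regular instances the subproblems have bounded level sets, so the exact methods are well defined.

We use three known facts for regular instances. See [11, 13] and [1, Lemmas 1 and 4, Proposition 2, Appendix E].

- **(F1)** The multipliers of exact ALM-P and ALM-D are the proximal point iterates for $g_D$ and $g_P$, respectively.
- **(F2)** If that gap function grows quadratically on bounded sets, the distance from the inexact multipliers to their solution set eventually contracts by a fixed factor less than one.
- **(F3)** For ALM-P, the sequence $X_k$ is bounded and $\psi(X_{k+1})=O(\operatorname{dist}(w_k,\Omega_D))$, where
$$\psi(X)=\operatorname{dist}(X,\mathbb S^n_+)+\|\mathcal A(X)-b\|+\max\{0,\langle C,X\rangle-p^\star\}.$$

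### 4.2 Linear and sublinear convergence

**Theorem 3 (Exact extent of linear convergence).** Consider regular instances.

(a) Outside $\mathcal B_D$, every run of inexact ALM-P has $\operatorname{dist}(w_k,\Omega_D)\to0$ eventually Q-linearly and $\operatorname{dist}(X_k,\Omega_P)\to0$ R-linearly.

(b) Let $4\le m\le N-2$. There is a semialgebraic set of codimension $2+\Delta(N-m)$ whose instances have unique solutions $X^\star,w^\star$ and the following property. For every penalty sequence as in Section 2.3, there is a nonempty open set of starting multipliers from which exact ALM-P satisfies
$$\|w_k-w^\star\|=\Theta(k^{-1/2}),\qquad \|X_k-X^\star\|\ge c\,k^{-3/2}$$
for some $c>0$ and all large $k$.

(c) Outside $\mathcal B_P$, inexact ALM-D has $\operatorname{dist}(X_k,\Omega_P)\to0$ eventually Q-linearly. In the settings of Theorem 1(a) and Theorem 2, $\mathcal B_P$ has a subset of the same codimension on which the solution $X^\star$ is unique and exact ALM-D satisfies $\|X_k-X^\star\|=\Theta(k^{-1/2})$ from a nonempty open set of starting points.

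The lower bounds rest on the next lemma, which is proved in Appendix D.

**Lemma 4 (Proximal iterates stay in a valley).** Let $f$ have a quartic valley along $T$. There is $\rho_0>0$ with the following property. If $0<\|x_0\|<\rho_0$ and $\operatorname{dist}(x_0,T)<\|x_0\|/10$, then $\|x_k\|=\Theta(k^{-1/2})$ and $\|x_{k+1}-x_k\|\ge ck^{-3/2}$ for some $c>0$ and all large $k$.

*Proof of Theorem 3.* The Q-linear statements are (F2). The function $\psi$ is continuous and semialgebraic, with zero set $\Omega_P$. The Łojasiewicz inequality [15, Corollary 2.6.7] gives $\operatorname{dist}(X,\Omega_P)^j\le c\,\psi(X)$ on a ball containing the iterates, for some integer $j\ge1$. Together with (F3), this proves (a).

For (c), take the instances generated by the flat pairs of Proposition 2. For (b), take their duals as in Section 2.2. By Lemma 2, the relevant gap function, centered at its minimizer, has a quartic valley. In (b) this property passes from $Z$ to $w$, because on the dual affine space $w-w^\star$ is an injective linear function of $Z-Z^\star$.

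Now apply (F1) and Lemma 4. The open set of starting points in that lemma contains feasible points by (V2). It therefore contains an open set of multipliers whose matrix part is positive definite.

Finally, in (b) we have $y_{k+1}-y_k=\sigma_k\mathcal A(X^\star-X_{k+1})$. For $k\ge1$, both $w_k$ and $w_{k+1}$ are dual feasible, so $\|w_{k+1}-w_k\|=O(\|X_{k+1}-X^\star\|)$. The step bound in Lemma 4 finishes the proof. ∎

*Remark 3 (Uniform rates).* On a compact set of regular instances disjoint from $\mathcal U_D$, we have $\kappa_D\ge\kappa$ for some $\kappa>0$. By (2), exact ALM-P then contracts $\operatorname{dist}(w_k,\Omega_D)$ by the common factor $(1+2\sigma_0\kappa)^{-1/2}$ once the gap is at most one. The same holds for ALM-D and $\mathcal U_P$.

## 5 An Explicit Max-Cut Instance

Choose $n\ge5$ distinct angles $\theta_i\in(-\pi/2,\pi/2)$. Let $P$ have rows

$$v_i=(\cos\theta_i,\ \sin\theta_i,\ \sec\theta_i),$$

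and let $C$ be the orthogonal projector onto $(\operatorname{range}P)^\perp$.

With $\tau_i=\tan\theta_i$, the row $v_i$ is a multiple of $(1,\tau_i,1+\tau_i^2)$. A quadratic form in $(u_1,u_2,s)$ restricts to this curve as a polynomial in $\tau$ of degree at most four. If the form vanishes at all the $v_i$, that polynomial is zero, so the form is a multiple of $u_1s-u_1^2-u_2^2$. This gives (C1). Condition (C2) holds because no row of $P_1$ is zero. Thus $(\operatorname{diag},P)$ is flat.

By Lemma 2, the Max-Cut relaxation with cost $C$ has the unique solution $X^\star_{ij}=\cos(\theta_i-\theta_j)$, and its growth is exactly quartic. On this instance ALM-P converges linearly from every start. Exact ALM-D has error $\Theta(k^{-1/2})$ from an open set of starts.

## 6 Conclusion

For regular SDPs, the quadratic growth and linear convergence results of [1] extend to all instances outside sets whose codimension is two plus a distance to a triangular number. These codimensions are exact in the stated ranges, including for Max-Cut with positive weights. For $m=1$ and $m\ge N-3$ we have proved only the lower bounds of Proposition 1. It remains open to compute the codimension for Max-Cut when the weights are restricted to a given sparse graph.

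## Appendix A: Lower Bounds on the Codimension

For $X,Z\succeq0$, writing $ZX=Z^{1/2}(Z^{1/2}X^{1/2})X^{1/2}$ gives

$$\|ZX\|^2\le\|Z\|\,\|X\|\,\langle Z,X\rangle.\tag{3}$$

### A.1 Proof of Lemma 1

Near a regular instance, strictly feasible points $X^\circ$ and $Z^\circ$ can be chosen continuously in the data. If $g_P(X)\le1$, then $\langle Z^\circ,X\rangle\le1+\langle Z^\circ,X^\circ\rangle$. If $Z$ is dual optimal, then $\langle Z,X^\circ\rangle\le\langle Z^\circ,X^\circ\rangle$. All such $X$ and $Z$, and the corresponding $y$, are therefore uniformly bounded for nearby instances.

(a) Take instances converging to the given one, with feasible points $X_k$ whose gaps lie in $(0,1]$ and whose ratios of gap to squared distance tend to zero. Let $(X_k^\star,Z_k)$ be optimal for the $k$th instance, and put

$$H_k=\frac{X_k-X_k^\star}{\|X_k-X_k^\star\|}.$$

Since $Z_kX_k^\star=0$, inequality (3) gives $Z_kH_k\to0$. Also $\mathcal A_k(H_k)=0$. A subsequential limit gives the required $H$ and $Z$. The matrix $Z$ is optimal because the KKT conditions pass to the limit.

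(b) Let $X_1\neq X_2$ be optimal and put $D=X_2-X_1$. For small $\tau>0$, let $X_\tau$ be any solution for the cost $C+\tau D$. Comparison with $X_1$ gives

$$\langle D,X_\tau\rangle\le\langle D,X_1\rangle=\langle D,X_2\rangle-\|D\|^2.$$

So $X_2$ is at distance at least $\|D\|$ from the new solution set. Its new gap is at most $\tau\langle D,X_2-X_\tau\rangle=O(\tau)$. Hence $\kappa_P\to0$ as $\tau\to0$. ∎

### A.2 Proof of Proposition 1

Positive semidefinite matrices of order $n$ with a given $q$-dimensional kernel form a set of dimension $t(n-q)$. Those with an arbitrary $q$-dimensional kernel form a set of dimension

$$nq-q^2+t(n-q)=N-t(q).\tag{4}$$

For fixed $q=\dim\ker Z$, the triples $(\mathcal A,Z,y)$ thus have dimension $a+m+N-t(q)$, and each determines $C=Z+\mathcal A^*(y)$.

For an instance in $\mathcal N$, we have $b=\mathcal A(X)$, where $X$ is supported on $\ker Z$ and is singular there. This adds at most $t(q)-1$ parameters, so $\operatorname{codim}\mathcal N\ge1$.

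Now take an instance in $\mathcal U_P$, with $Z$ and $H$ from Lemma 1(a). Let the columns of $P$ be a basis of $\ker Z$, and write $H=PKP^{\mathsf T}$. Then

$$\Omega_P=\{PSP^{\mathsf T}:\ S\succeq0,\ \mathcal A_P(S)=b\}.$$

We have $q\ge2$, since otherwise $H$ or $-H$ would be a recession direction of $\Omega_P$. If the instance lies in $\mathcal B_P$, then by (1) no such $S$ is positive definite. In that case primal strict feasibility forces $q\le n-1$. We count the instances with a given $q$ in two ways.

**First count.** Adding $m$ parameters for $b$ to the triple $(\mathcal A,Z,y)$ gives codimension at least $t(q)-m$. For $\mathcal B_P$, the vector $b$ lies in the cone $\mathcal A_P(\mathbb S^q_+)$ but not in its relative interior $\mathcal A_P(\mathbb S^q_{++})$. This cone depends only on $(\mathcal A,Z)$, so $b$ contributes at most $m-1$ parameters. The codimension is then at least $t(q)-m+1$.

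**Second count.** Write $[K]$ for the line spanned by $K$. Since $\Omega_P$ is compact, we may move an optimal $S$ along $K$ until it is singular. The set $\Sigma$ of pairs $(S,[K])$ with $S\succeq0$ singular has dimension $2t(q)-2$.

For $\mathcal B_P$, we shrink $\Sigma$ to the pairs for which $S+\mathbb RK$ contains no positive definite matrix. If $S$ has corank one with null vector $v$, this forces $v^{\mathsf T}Kv=0$. If $S$ has larger corank, it ranges over at most $t(q)-3$ dimensions. Hence $\dim\Sigma\le2t(q)-3$ for $\mathcal B_P$.

For fixed $K\ne0$, the equation $\mathcal A_P(K)=0$ has codimension at least $m$ among pairs $(\mathcal A,P)$. For general $\mathcal A$, it consists of $m$ independent linear conditions on $\mathcal A$. For $\mathcal A=\operatorname{diag}$, it places each of the $n$ rows of $P$ on a quadric. The tuples $(\mathcal A,P,S,[K],Z,y)$ therefore have dimension at most

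$$\dim\Sigma+(a+nq-m)+t(n-q)+m.$$

The group $GL_q$ acts freely on these tuples by changing the basis $P$ and transforming $S$ and $K$ accordingly. The action does not change the instance. Subtracting $q^2$ and using (4), we obtain codimension at least $m+t(q)-\dim\Sigma$.

**Combining the counts.** For $\mathcal U_P$ and $\mathcal B_P$, respectively, the codimension is at least

$$\max\{t(q)-m,\ m+2-t(q)\}=1+|m+1-t(q)|,$$

$$\max\{t(q)-m+1,\ m+3-t(q)\}=2+|m+1-t(q)|.$$

Now minimize over $q$. The value $q=n$ occurs only for $\mathcal U_P$, where the first count gives $N-m$. ∎

## Appendix B: Instances Generated by Admissible Pairs

### B.1 Proof of Lemma 2

**Uniqueness.** The points $\bar X$ and $(\bar y,\bar Z)$ are feasible and complementary, hence optimal. Any dual optimal slack annihilates $P_1$, so (C2) gives dual uniqueness.

Any primal solution equals $\bar X+PKP^{\mathsf T}$, where $K\in\ker\mathcal A_P$ and $\operatorname{Diag}(S,0)+K\succeq0$. By (C1), the last diagonal entry of this matrix is zero. Its last column $Ke$ must then vanish, so $K=0$. The ranks of $\bar X$ and $\bar Z$ sum to $n-1$, so strict complementarity fails.

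**Regularity.** Condition (C2) makes $\mathcal A$ surjective. If (P) were not strictly feasible, separation would give $z\ne0$ with $\mathcal A^*(z)\succeq0$ and $\langle\mathcal A^*(z),\bar X\rangle\le0$. Then $\mathcal A^*(z)P_1=0$, contrary to (C2).

If (D) were not strictly feasible, there would be a nonzero $D\succeq0$ with $\mathcal A(D)=0$ and $\langle C,D\rangle\le0$. This contradicts primal uniqueness.

Now let the pair be flat, and put

$$T=\{PKP^{\mathsf T}:K\in\ker\mathcal A_P\}=\{H\in\ker\mathcal A:\bar ZH=0\}.$$

**Proof of (V1).** Let $X$ be feasible and near $\bar X$, with gap $g$. By (3), $\|\bar Z(X-\bar X)\|=O(g^{1/2})$. The map $H\mapsto\bar ZH$ on $\ker\mathcal A$ has kernel $T$, so

$$X=\bar X+PKP^{\mathsf T}+E,\qquad K\in\ker\mathcal A_P,\quad\|E\|=O(g^{1/2}).$$

This bounds the distance from $X-\bar X$ to $T$.

Fix $v$ with $P^{\mathsf T}v=e$. By (C1), $v^{\mathsf T}Xv=v^{\mathsf T}Ev=O(g^{1/2})$. Since $X\succeq0$, it follows that $\|Xv\|=O(g^{1/4})$. But $Xv=PKe+Ev$, and $K\mapsto Ke$ is injective on $\ker\mathcal A_P$. Hence $\|K\|=O(g^{1/4})$, and so $\|X-\bar X\|^4=O(g)$.

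**Proof of (V2).** Write $\bar X=FF^{\mathsf T}$ with $F=P_1S^{1/2}$, and let $p$ be the last column of $P$. For $H=PKP^{\mathsf T}\in T$, write

$$K=\begin{pmatrix}K'&k\\k^{\mathsf T}&0\end{pmatrix},\qquad G=\big(\tfrac12P_1K'+pk^{\mathsf T}\big)S^{-1/2}.$$

Then $H=FG^{\mathsf T}+GF^{\mathsf T}$, $\bar ZG=0$ and $\|G\|=O(\|H\|)$. In particular,

$$\mathcal A\big((F+G)(F+G)^{\mathsf T}\big)=b+O(\|H\|^2).$$

The derivative of $Y\mapsto\mathcal A(YY^{\mathsf T})$ at $F$ has adjoint $z\mapsto2\mathcal A^*(z)F$, which is injective by (C2). The implicit function theorem gives $E$ with $\|E\|=O(\|H\|^2)$ such that

$$X=(F+G+E)(F+G+E)^{\mathsf T}$$

is feasible. This point satisfies $X-\bar X-H=O(\|H\|^2)$ and $g_P(X)=\langle\bar Z,EE^{\mathsf T}\rangle=O(\|H\|^4)$. ∎

### B.2 Proof of Lemma 3

The parameters $(\mathcal A,P,S,\bar Z,\bar y)$ form a set of dimension

$$a+nq-\varepsilon+t(r)+t(n-q)+m.$$

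By uniqueness, the instance determines $\bar X,\bar Z,\bar y$, and hence the ranges of $P_1$ and $P$. This leaves at most $r^2+q=q^2-r$ parameters for $P$, and $P$ then determines $S$. By (4) and the identity $t(q)=t(r)+r+1$, the generated set has dimension at least $a+m+N-\varepsilon-1$.

Now suppose the pairs are flat, with $\dim\ker\mathcal A_P$ constant. Identify each generated instance with $(\mathcal A,\bar Z,\bar y,b)$. The cone $\mathcal A_P(\mathbb S^q_+)$ depends only on $(\mathcal A,\bar Z)$ and has constant dimension. Since strict complementarity fails, $b$ lies on its relative boundary.

Keep the same triples $(\mathcal A,\bar Z,\bar y)$, but let $b$ range over the whole relative interior $\mathcal A_P(\mathbb S^q_{++})$. This raises the dimension by at least one.

Each new instance has a primal solution whose range is $\operatorname{range}P$. Primal strict feasibility and dual uniqueness follow from (C2) as before, and dual strict feasibility does not involve $b$. So distinct quadruples give distinct regular instances. Their primal solutions are not unique, because $\ker\mathcal A_P\ne\{0\}$. By Lemma 1(b), they lie in $\mathcal U_P$. ∎

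## Appendix C: Proof of Proposition 2

For part (a), write $\Delta=\Delta(m)$ and let $q$ be the smallest index attaining it. There are two cases.

- **Case I:** $t(q)=m+1-\Delta$.
- **Case II:** $t(q)=m+1+\Delta$ with $\Delta\ge1$. Here $q\ge3$ because $m\ge2$. Comparison with $t(q-1)$ gives $\Delta<q/2$, and hence $1+\Delta\le r$.

For part (b), let $q$ be the largest integer with $q\le n-1$ and $t(q)\le m$. Then $q\ge2$.

### C.1 General constraints

Fix $P$, and let the columns of $P_\perp$ be a basis of $(\operatorname{range}P)^\perp$. As $\mathcal A$ varies, the map $\mathcal A_P$ and the map

$$M:\mathbb R^m\to\mathbb R^{(n-q)\times r},\qquad M(z)=P_\perp^{\mathsf T}\mathcal A^*(z)P_1,$$

can be prescribed independently. Condition (C2) says that $M$ is injective on

$$Y=\{z:\mathcal A_P^*(z)\in\mathbb R\,ee^{\mathsf T}\}.$$

It therefore holds for generic $M$ provided that

$$\dim Y\le r(n-q).\tag{5}$$

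It remains to choose $\mathcal A_P$ and to check (5).

**Case I.** Take the maps $\mathcal A_P$ whose kernel is exactly a line $[K]$ with $e^{\mathsf T}Ke=0$ and $Ke\ne0$. Such maps exist because $m\ge t(q)-1$. The lines form a set of dimension $t(q)-2$, and each imposes $m$ conditions. The codimension is thus $m+2-t(q)=1+\Delta$.

The range of $\mathcal A_P^*$ is $K^\perp$, which contains $ee^{\mathsf T}$, so $\dim Y=1+\Delta$. If $q=n-1$, then (5) is equivalent to $m\le N-4$. If $q\le n-2$, comparison with $t(q+1)$ gives

$$1+\Delta\le1+\lfloor(q+1)/2\rfloor\le2(q-1),$$

which implies (5).

**Case II.** Take the surjective maps $\mathcal A_P$ whose kernel, of dimension $1+\Delta$, lies in the hyperplane $e^{\mathsf T}Ke=0$. This condition has codimension $1+\Delta$. The subspace $\{Ke=0\}$ has codimension $r\ge1+\Delta$ in that hyperplane. A generic such kernel therefore meets it trivially, which gives (C1). Here $\dim Y=1$, so (5) holds.

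**Part (b).** A generic $\mathcal A_P$ is injective, so (C1) is vacuous and $\dim Y=m-t(q)+1$. If $q=n-1$, then (5) is equivalent to $m\le N-3$. Otherwise $\dim Y\le q+1\le(q-1)(n-q)$, where the case $q=2$ uses $n\ge5$.

### C.2 Max-Cut constraints

Write the rows of $P$ as $v_i=(u_i,s_i)\in\mathbb R^r\times\mathbb R$. The space $\ker\mathcal A_P$ consists of the quadratic forms that vanish at all the $v_i$. Condition (C2) says that every $u_i$ is nonzero.

For part (b), generic matrices $v_iv_i^{\mathsf T}$ span $\mathbb S^q$, so a generic $P$ is admissible. For part (a), the assumption $n\ge5$ gives $r\ge2$ in Case I and $r\ge3$ in Case II.

**Case I.** Choose a linear form $\ell\neq0$ on $\mathbb R^r$ and a quadratic form $Q$ that does not vanish identically on $\ker\ell$. Let $K$ represent the form $s\ell(u)-Q(u)$. Then $e^{\mathsf T}Ke=0$ and $Ke\ne0$, and $[K]$ ranges over $t(q)-2$ dimensions.

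Suppose a form $Q'(u)+s\ell'(u)+cs^2$ vanishes at all points $v=(u,Q(u)/\ell(u))$ with $\ell(u)\ne0$. Then

$$\ell^2Q'+\ell\ell'Q+cQ^2=0$$

identically. Restricting to $\ker\ell$ gives $c=0$. Dividing by $\ell$ and restricting again gives $\ell'=\lambda\ell$ for some $\lambda$, and then $Q'=-\lambda Q$. So the form is a multiple of $K$.

The matrices $vv^{\mathsf T}$ at these points therefore span $K^\perp$, which has dimension $t(q)-1\le n$. For a nonempty open set of $(u_1,\dots,u_n)$, the corresponding $P$ thus has $\ker\mathcal A_P=\mathbb RK$. It has rank $q$, since otherwise this kernel would contain a nonzero semidefinite matrix, whereas $K$ is indefinite.

These pairs are flat, and $P$ determines $[K]$. They form a set of dimension $t(q)-2+nr=nq-(1+\Delta)$.

**Case II.** We first build a single flat pair. Put $n_0=t(r)+1$. Then $n_0\le n$, because $n=t(r)+r-\Delta$. With $f_1,\dots,f_r$ the unit vectors of $\mathbb R^r$, let $u_1,\dots,u_{n_0}$ be the vectors $f_i$, the vectors $f_i+f_j$ for $i<j$, and $\mathbf 1$. Their outer products span $\mathbb S^r$ and satisfy, up to scale, only the relation

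$$\mathbf1\mathbf1^{\mathsf T}-\sum_{i<j}(f_i+f_j)(f_i+f_j)^{\mathsf T}+(r-2)\sum_if_if_i^{\mathsf T}=0.$$

Write it as $\sum z_iu_iu_i^{\mathsf T}=0$. Since $r\ge3$, every $z_i$ is nonzero and $n_0>2r$.

The subspace $\{s\in\mathbb R^{n_0}:\sum z_is_iu_i=0\}$ has dimension at least $n_0-r>n_0/2$. The nondegenerate form $\sum z_is_i^2$ cannot vanish identically on so large a subspace. Choose $s$ in the subspace where the form is nonzero, and rescale $z$, to obtain

$$\sum_iz_iv_iv_i^{\mathsf T}=ee^{\mathsf T}.\tag{6}$$

The matrices $v_iv_i^{\mathsf T}$ are independent: a relation among them must be a multiple of $z$, and (6) rules that out. The vectors $v_i$ span $\mathbb R^q$, since their span contains $e$ and projects onto $\mathbb R^r$. As $n<t(q)$, we can append $n-n_0$ rows with $u_i\ne0$ and $z_i=0$ while keeping the outer products independent.

At this point $(P,z)$, the derivative of the left side of (6) with respect to $P$ is

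$$(d_i)\mapsto\sum_i z_i(v_id_i^{\mathsf T}+d_iv_i^{\mathsf T}).$$

It is onto $\mathbb S^q$, because the $v_i$ with $z_i\ne0$ span $\mathbb R^q$. The nearby solutions $(P,z)$ of (6) therefore form a manifold of dimension $nq+n-t(q)$. Independence of the outer products persists nearby, so $P$ determines $z$. The resulting matrices $P$ form a set of codimension $t(q)-n=1+\Delta$.

For each such $P$, the space $\ker\mathcal A_P$ has dimension $1+\Delta$, and (6) gives $e^{\mathsf T}Ke=0$ on it. It contains no nonzero $K$ with $Ke=0$, because the $u_iu_i^{\mathsf T}$ still span $\mathbb S^r$. All these pairs are flat. ∎

### C.3 Positive edge weights

In all three Max-Cut constructions, $\dim\ker\mathcal A_P<r$. In Case II this follows from $1+\Delta<1+q/2\le r$.

We claim that $\operatorname{range}P$ contains no coordinate vector. If $P\xi$ were the $i$th coordinate vector, the matrices $\xi c^{\mathsf T}+c\xi^{\mathsf T}$ with $c\perp v_i$ would form an $r$-dimensional subspace of $\ker\mathcal A_P$, which is impossible.

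Hence $(\operatorname{range}P)^\perp$ contains a vector $\zeta$ with no zero entry. A nonempty open set of the allowed matrices $\bar Z$ has the sign pattern of $\zeta\zeta^{\mathsf T}$. We may therefore require, without changing either count in Lemma 3, that $J\bar ZJ$ be entrywise positive for some diagonal sign matrix $J$.

There are finitely many such $J$. Each map $C\mapsto JCJ$, $X\mapsto JXJ$ is an isometric symmetry of the problem. Since $C$ and $\bar Z$ agree off the diagonal, each constructed family yields a family of the same dimension with positive edge weights. Rescaling to $b=\mathbf1$ preserves signs. ∎

## Appendix D: Proof of Lemma 4

Call $x$ *good* if $0<\|x\|<\rho_0$ and $\operatorname{dist}(x,T)\le\|x\|/10$. We take $\rho_0$ small enough for (V1), (V2) and the estimates below. By (2) with $u=0$, the norms $\|x_k\|$ are nonincreasing.

**One block of iterations.** Let $x_j$ be good, put $\rho=\|x_j\|$, and let $h$ be the projection of $x_j$ onto $T$. Then $\|h\|\ge0.99\rho$ and $\|2h-x_j\|=\rho$. Apply (V2) to $2h$ to get a point $u$ with

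$$\|u-2h\|\le4L\rho^2\le\rho/10,\qquad f(u)\le16L\rho^4.$$

Thus $\|u\|\ge1.88\rho$ and $\|x_j-u\|\le1.1\rho$. Set

$$M=\left\lfloor\frac1{64L\sigma_\infty\rho^2}\right\rfloor\ \ge\ \frac1{128L\sigma_\infty\rho^2}.$$

For $0\le i\le M$, inequality (2) gives

$$\|x_{j+i}-u\|^2\le1.21\rho^2+32L\sigma_\infty M\rho^4\le1.71\rho^2.$$

Therefore $\|x_{j+i}\|\ge\rho/2$ throughout the block.

Next, sum (2) over the block with $u=0$. Monotonicity of the values gives $2\sigma_0Mf(x_{j+M})\le\rho^2$. By (V1),

$$\operatorname{dist}(x_{j+M},T)\le8L\sqrt{\sigma_\infty/\sigma_0}\,\rho^2\le\rho/20\le\|x_{j+M}\|/10.$$

So $x_{j+M}$ is good, and the argument repeats indefinitely.

**Lower bound.** Let $k$ lie in any block after the first, and let $\rho$ be the initial norm of the preceding block. Then $\|x_k\|\ge\rho/4$ and $k\ge(128L\sigma_\infty\rho^2)^{-1}$. Hence

$$\|x_k\|\ge\tfrac14(128L\sigma_\infty k)^{-1/2}.$$

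**Upper bound.** Put $\alpha_k=\|x_k\|^2$ and $\gamma=2\sigma_0/L$. By (2) and (V1), $\alpha_k\ge\alpha_{k+1}+\gamma\alpha_{k+1}^2$. Thus

$$\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\ge\frac{\gamma}{1+\gamma\alpha_0},$$

and $\alpha_k=O(1/k)$.

**Step length.** Since $(x_k-x_{k+1})/\sigma_k\in\partial f(x_{k+1})$,

$$\frac{\|x_{k+1}\|^4}L\le f(x_{k+1})\le\frac{\|x_k-x_{k+1}\|\,\|x_{k+1}\|}{\sigma_0}.$$

Together with the lower bound on $\|x_{k+1}\|$, this gives $\|x_k-x_{k+1}\|\ge ck^{-3/2}$. ∎
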